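# Decentralised Learning Is Faster with Many, Many Strategic Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

In a monotone mean field game, agents who see only their own states and rewards can learn an approximate Nash equilibrium. The known finite-time guarantees need polynomially many episodes in the population size $N$ to reach the mean field approximation error. We show that in finite games with continuously differentiable rewards, $O(\log^6N)$ episodes suffice for a Nash gap of $\tilde O(N^{-1/2})$, provided the rewards depend on the population at all. More generally, the gap after $T$ episodes is $\tilde O((NT)^{-1/2})$, plus a term which is zero for congestion and pairwise interactions. Up to logarithms, this is the best rate available to a central learner who sees the data of all agents. Our agents have no identities, messages or shared randomness, do not know the dynamics, and never observe the population. We also prove that $\Omega(\log N)$ episodes are necessary, and that the speed-up is impossible without interaction.

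## 1 Introduction

Multi-agent reinforcement learning usually treats a large population as an obstacle. A large population also collects a large amount of data, since $N$ agents generate $NT$ trajectories in $T$ episodes. In a decentralised multi-agent system (MAS), however, each agent sees only $T$ of them. This paper asks whether the agents can nevertheless learn as though they had seen them all.

Mguni, Jennings and Munoz de Cote (2018) studied decentralised learning through mean field games (MFGs). Their main theorem states that, for monotone and continuously differentiable rewards, a form of fictitious play converges to an $\epsilon$-Nash equilibrium of the $N$-player game, with $\epsilon=O(N^{-1/2})$. It gives no rate.

Rates are now available when the model is known (Perrin et al. 2020; Aydın, Başar and Saldi 2026; Guillou et al. 2026). For learning from play in the $N$-player game, Yardim and He (2024) prove a polynomial sample complexity for a regularised equilibrium. The closest results are those of Hu and Zhang (2024), who use a central learner, and Yardim, Cayci and He (2025), who treat independent learners in one-shot games. The table omits logarithmic factors in the gap, and reports the regret of Hu and Zhang divided by $T$.

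| Work | Setting (finite games) | Nash gap | Episodes to reach the last term |
|---|---|---|---|
| Hu and Zhang | centralised, monotone | $T^{-1/12}+N^{-1/6}$ | $N^2$ |
| Hu and Zhang | centralised, strongly monotone | $T^{-1/4}+N^{-1/2}$ | $N^2$ |
| Yardim, Cayci and He | decentralised, one-shot, monotone | $N^{3/4}T^{-1/2}+N^{-1/4}$ | $N^2$ |
| Yardim, Cayci and He | decentralised, one-shot, strongly monotone | $N^{3/4}T^{-1/2}+N^{-1/3}$ | $N^{13/6}$ |

Our main result is a decentralised protocol for dynamic monotone games with Nash gap
$$\tilde O\big((NT)^{-1/2}\big)+O(\varepsilon_N)\qquad\text{once } T\gtrsim\log^6N .$$
In finite games $\varepsilon_N=\tilde O(N^{-1/2})$, so this accuracy is reached after $O(\log^6N)$ episodes. For smooth rewards $\varepsilon_N=\tilde O(1/N)$. For congestion and pairwise interactions $\varepsilon_N=0$, and the learned policies approach exact equilibria of the $N$-player game in local policies. We need neither a potential nor strict monotonicity.

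The agents achieve this by voting through their rewards. Signalling through payoffs is familiar from multiplayer bandits (Boursier and Perchet 2019), where one player can visibly affect another. Here one agent has influence $O(1/N)$, through a function whose shape and sign are unknown. Our vote amplifies a small bias in the manner of majority dynamics (Doerr et al. 2011; Feinerman, Haeupler and Korman 2017). It gives the population the statistical queries of Kearns (1998).

We then solve the game with polylogarithmically many such queries. This step combines the occupation measure formulation (Hu and Zhang 2024), reward-free exploration (Jin et al. 2020), cutting-plane certificates (Nemirovski, Onn and Rothblum 2010), and a logarithmic barrier version of recursive regularisation (Allen-Zhu 2018; Chen and Luo 2022). The suggestion that more agents can speed up learning appears in Kash, Friedman and Halpern (2009).

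The result has the following scope.

- Like Mguni et al., we assume continuously differentiable rewards. The works in the table need only Lipschitz continuity.
- In finite games we treat all local policies. In continuous spaces we treat mixtures of finitely many given policies.
- Equilibria refer to independent initial states with a fixed law.
- The protocol is not fictitious play. Its guarantee concerns the policies it outputs, and we count episodes rather than local computation.

After formulating the problem, we show that an interacting population can pool its samples (Theorem 1). We then give the learning guarantee (Theorem 2), bound the approximation error (Theorem 3) and give lower bounds (Theorem 4). Proofs are in the supplementary material.

## 2 Background

### 2.1 Problem formulation: $N$-Player Stochastic Games

Let $\mathcal S$ and $\mathcal A$ be compact metric spaces of states and actions, and let $X=\mathcal S\times\mathcal A$. An episode has $H$ steps. The agents start independently from a law $\nu$ and move independently according to kernels $P_h(\cdot\mid s,a)$. Write $x^i_h=(s^i_h,a^i_h)$ and $m_h=\frac1N\sum_i\delta_{x^i_h}$. Agent $i$ receives a reward $R^i_h\in[0,1]$ with mean $r_h(x^i_h,m_h)$. Given all trajectories and private coins, the rewards are independent. We call this game (A).

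A *local policy* uses only the agent's own trajectory within the episode and its private coins. Its *flow* $\mu^\pi=(\mu_h^\pi)_h$ consists of the laws of $x_h$. A mixture of policies draws one of them at the start of the episode. We consider two policy classes $\Pi$.

- **(F)** The spaces are finite, $\Pi$ contains all local policies, and $d=H|X|$. The *base policies* are the deterministic Markov policies.
- **(D)** The spaces are arbitrary, and $\Pi$ consists of the mixtures of $d$ given local *base policies*.

In case (F), every flow is the flow of a Markov policy, and also of a mixture of base policies.

For independent $y_2,\dots,y_N\sim\mu$, put
$$r^N_h(x,\mu)=\mathbb E\,r_h\Big(x,\tfrac1N\big(\delta_x+\textstyle\sum_{j\ge2}\delta_{y_j}\big)\Big).$$
An agent who plays $\sigma$ while the others play $\pi$ earns $J^N(\sigma,\pi)=\sum_h\int r_h^N(x,\mu_h^\pi)\,\mu_h^\sigma(dx)$.

**Definition 1.** The *Nash gap* of $\pi$ is $\operatorname{Gap}(\pi)=\sup_{\sigma\in\Pi}J^N(\sigma,\pi)-J^N(\pi,\pi)$. We write $\operatorname{Gap}^{\rm cl}(\pi)$ for the corresponding gain when the deviator may use any closed-loop strategy that observes all agents.

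**Definition 2.** A protocol is *decentralised* if all agents run the same programme, with independent private coins, and each observes only the episode number and its own states, actions and realised rewards.

The agents do not know $\nu$, $P$ or $r$.

### 2.2 Mean Field Games

Letting $N\to\infty$ gives game (B), with payoff
$$J(\sigma,\pi)=\sum_h\int r_h(x,\mu^\pi_h)\,\mu^\sigma_h(dx).$$
Following Lasry and Lions (2007), we call $r$ *monotone* if
$$\int\big(r_h(x,m)-r_h(x,m')\big)(m-m')(dx)\le0\qquad\text{for all }h,m,m'.\tag{1}$$
It is *strongly monotone* if the left side is at most $-\lambda\|\bar m-\bar m'\|_1^2$ for some $\lambda>0$. Here $\bar m$ is the state marginal and $\|\cdot\|_1$ is the total variation norm, which is the $\ell^1$ norm on a finite set.

We assume that $r$ is monotone and has a derivative $\partial r$ in $m$, with bound $L\ge1$ and modulus of continuity $\omega$. These are Assumptions 1 and 2 of the supplementary material.

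The agents actually face $r^N$, which need not be exactly monotone.

**Definition 3.** A number $\zeta_N\in[0,1]$ is a *defect bound* if $r^N$ is uniformly within $\zeta_N$ of a monotone reward $F$ that takes values in $[0,1]$ and is $L$-Lipschitz in $m$ for $\|\cdot\|_1$. We put $\varepsilon_N=\zeta_N\log(e/\zeta_N)$, with $\varepsilon_N=0$ when $\zeta_N=0$.

## 3 MAS with Interacting Agents

**Definition 4.** The game is *interacting* if $J(\sigma,\cdot)$ is non-constant on $\Pi$ for some $\sigma\in\Pi$.

If this fails, game (B) is just a single-agent control problem. To quantify interaction, let
$$g(\sigma,\pi,\pi')=\frac{d}{dt}J\big(\sigma,(1-t)\pi+t\pi'\big)\Big|_{t=0}.$$
A *witness* is a finite list $\mathcal T$ of triples together with a number $\kappa>0$ such that $|g|\ge\kappa$ for at least one triple in the list. The agents need not know which triple this is, or the sign of $g$. The next result shows that standard lists suffice.

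**Proposition 1.**

1. If (1) is strict for the flows of some two policies in $\Pi$, the game is interacting.
2. Let $\mathcal T_Q$ list all triples of mixtures of base policies whose weights are multiples of $1/Q$. In an interacting game, $(\mathcal T_Q,1/Q)$ is a witness for all large $Q$.
3. In case (F), suppose $r$ is strongly monotone and two policies have state marginals at distance $\Delta>0$ at some step. Then an explicit list of $2d$ triples, independent of the game, is a witness with $\kappa=\lambda\Delta^2/(8d^2)$.

From now on, fix a witness. The letter $c$ denotes absolute constants, and $C$ denotes constants polynomial in $d,H,L$. The constants $C_0$ and $C_1$ may also depend on $X,\omega,|\mathcal T|$ and $\kappa$. No constant depends on $N$ or $T$.

## 4 Theoretical Contribution

### 4.1 Interacting Populations Can Pool Their Samples

A *record* is a statistic $Y=w_0+\sum_hw_hR_h$ of one agent's episode. The weights are non-negative, sum to at most one, and may depend on that agent's trajectory and coins. From $n$ episodes, an agent alone can estimate $\mathbb EY$ to accuracy about $n^{-1/2}$.

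**Theorem 1.** *Let $N\ge C_1$ and let $\ell\ge\log_2(nN)$ be an integer. Suppose all agents play the same policy for $n$ episodes, and let $Y$ be a record. There is a decentralised protocol using at most $C_1\ell^4$ further episodes after which, with probability at least $1-400N\ell^3e^{-\ell}$, all agents hold the same number $\hat\theta\in[0,1]$, and*
$$|\hat\theta-\mathbb EY|\le\delta:=\frac{324L\ell}{\sqrt{nN}}.$$

Monotonicity is not used here. Since the agreement is exact, the agents can run identical copies of any deterministic algorithm on the estimates.

### 4.2 Learning in Large Population MAS

We can now state the main result. Besides the spaces and the policy class, the protocol takes as inputs $N,T,\beta,L,\omega$, the witness and a defect bound.

**Theorem 2.** *Consider an interacting game satisfying Assumptions 1 and 2, in case (F) or (D). Let $\beta\in(0,1)$ and $\ell=\lceil2\log_2(NT/\beta)\rceil$. If $N\ge C_0$ and $T\ge C_0\ell^6$, there is a decentralised protocol using at most $T$ episodes such that, with probability at least $1-\beta$, all agents output the same policy $\hat\pi$ and*
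$$\operatorname{Gap}(\hat\pi)\le C\Big(\frac{\ell^3}{\sqrt{NT}}+\varepsilon_N\Big).$$

The strength of the interaction affects only the threshold $C_0$. With the general lists $\mathcal T_Q$ this threshold can be very large. In the setting of Proposition 1(3) with Lipschitz $\partial r$, it is polynomial in $d,L,1/\lambda,1/\Delta$ and the Lipschitz constant. No state is assumed to be easy to reach.

**Corollary 1.** *Let $N\ge C_0$.*

1. *Suppose the agents learn for $O(\log^6(N/\beta))$ episodes and then keep their output. With probability at least $1-\beta$, the profile played in every later episode has gap at most $C(N^{-1/2}+\varepsilon_N)$. The sum of the gaps over $T$ episodes is then $O\big(\log^6(N/\beta)+T(N^{-1/2}+\varepsilon_N)\big)$.*
2. *Suppose they run the protocol successively with $T=2^k$ and $\beta=1/(Nk^2)$, and let $\pi^t$ be the latest output at episode $t$. Almost surely, for all large $t$,*
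$$\operatorname{Gap}(\pi^t)\le C\big(\log^3(Nt)/\sqrt{Nt}+\varepsilon_N\big).$$
*If $\zeta_N=0$, every limit point is an exact Nash equilibrium of game (A) in the class $\Pi$.*

### 4.3 The Approximation Error

**Theorem 3.** *Under Assumptions 1 and 2 the following hold.*

1. *There are defect bounds $\zeta_N\to0$ depending only on $X,L,\omega$. In case (F), $\zeta_N=o(N^{-1/2})$, and $\zeta_N=O(N^{-(1+a)/2})$ if $\partial r$ is $a$-Hölder in $m$, $0<a\le1$.*
2. *One may take $\zeta_N=0$ in each of these cases:*
   - *$r$ is affine in $m$;*
   - *$X$ is finite and $r_h=c_h(s,a)+\phi_{h,s}(\bar m(s))$, with each $\phi_{h,s}$ non-increasing;*
   - *$X$ is finite, $r_h=c_h(s,a)+f_h(s,\bar m)$ is strongly monotone, and $N$ is large enough.*
3. *In case (F), $\operatorname{Gap}^{\rm cl}(\pi)\le\operatorname{Gap}(\pi)+HL\sqrt{2|X|/N}$.*

Thus in a finite game, $O(\log^6N)$ episodes give an $\tilde O(N^{-1/2})$-equilibrium even against a deviator who observes everyone. When $\partial r$ is Hölder, the error is $O(N^{-1/2})$.

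### 4.4 Lower Bounds

Let $H=2$ and $\mathcal S=\mathcal A=\{-1,1\}$. The first action determines the second state and earns nothing. The second reward is Bernoulli with mean
$$r_2(s,a,m)=\tfrac12+\theta a-\lambda\big(\bar m(s)-\tfrac12\big),\qquad|\theta|\le\tfrac18.\tag{2}$$
For $\lambda=1/4$, Theorem 2 applies with $\zeta_N=0$ and constants independent of $\theta$. For $\lambda=0$ there is no interaction.

Allow the agents to output different local policies after $T$ episodes. Let $\mathcal E$ be the supremum over $\theta$ of the expected gain from deviating, averaged over the agents.

**Theorem 4.**

1. *For $\lambda=1/4$, every protocol, even a centralised one, has $\mathcal E\ge1/(16\sqrt{NT})$.*
2. *For $\lambda=1/4$, every decentralised protocol has $\mathcal E\ge(4/5)^T/32$.*
3. *For $\lambda=0$, every decentralised protocol has $\mathcal E\ge1/(16\sqrt T)$.*

Hence the rate $(NT)^{-1/2}$ is optimal up to logarithms, accuracy $N^{-1/2}$ requires $\Omega(\log N)$ episodes, and the interaction hypothesis cannot be dropped.

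## 5 Examples

**Example 1:** *Spatial congestion.* Place the congestion game of Mguni et al. on a finite grid. Its reward is the desirability of a location divided by a positive power of $1+\bar m(s)$, minus a movement cost. After rescaling to $[0,1]$, Theorem 3 gives $\zeta_N=0$. The game is interacting whenever the agents can influence their locations, so the gap is $\tilde O((NT)^{-1/2})$.

**Example 2:** *Cyclic competition.* Let $H=1$, $\mathcal A=\mathbb Z/3\mathbb Z$ and $r(a,m)=\frac12+\frac12(m(a-1)-m(a+1))$. This game has no potential, and (1) always holds with equality. It is affine and interacting, so the same rate holds.

## 6 Conclusion

The interaction between agents lets them pool their data without any separate means of communication. In monotone games this gives the centralised statistical rate, up to logarithms, and reduces the time to reach mean field accuracy from polynomial to polylogarithmic in $N$. It remains open to close the gap between $\log N$ and $\log^6N$, and to treat transitions that depend on the population.

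# Supplementary Material

## Assumptions

For finite $X$, let $\operatorname{dist}(m,m')=\|m-m'\|_1$. Otherwise let $\operatorname{dist}(m,m')=\sum_{k\ge1}2^{-k}|\int f_k\,d(m-m')|$, where $(f_k)$ is dense in the unit ball of $C(X)$. This metrises weak convergence.

**Assumption 1.** Each $r_h$ is measurable, and there is a continuous function $\partial r_h$ such that
$$r_h(x,m')-r_h(x,m)=\int_0^1\!\!\int\partial r_h\big(x,(1-t)m+tm',y\big)\,(m'-m)(dy)\,dt.$$

By compactness, $|\partial r_h|\le L$ for some $L\ge1$, so $r$ is $L$-Lipschitz for $\|\cdot\|_1$. Also $|\partial r_h(x,m,y)-\partial r_h(x,m',y)|\le\omega(\operatorname{dist}(m,m'))$ for a bounded non-decreasing $\omega$ with $\omega(0+)=0$.

**Assumption 2.** The reward $r$ satisfies (1).

We use the following consequence of the variance formula for independent sums. Let $m$ be the empirical measure of $N$ independent points whose laws are within $a$ of $\mu$ in $\|\cdot\|_1$. Even if the mass of two of the points is moved arbitrarily,
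$$\mathbb E\operatorname{dist}(m,\mu)^2\le c\,(a^2+c_X/N),\tag{A1}$$
where $c_X=|X|$ for finite $X$ and $c_X=1$ otherwise.

## Technical Proofs

### Proof of Proposition 1

The sum over $h$ of the left side of (1), evaluated at the flows of $\pi$ and $\pi'$, equals
$$J(\pi,\pi)-J(\pi,\pi')-J(\pi',\pi)+J(\pi',\pi').\tag{A2}$$
This vanishes in a non-interacting game, which proves (1).

If $g$ vanished identically, each $J(\sigma,\cdot)$ would be constant along every segment. In an interacting game $g$ is therefore non-zero somewhere. It is continuous in the mixture weights, which proves (2).

For (3), let $\upsilon$ be the uniform policy, and let $\upsilon^{hsa}$ differ from it only by playing $a$ at $(h,s)$. Every Markov policy $\pi$ satisfies
$$\|\bar\mu^\pi_{h+1}-\bar\mu^\upsilon_{h+1}\|_1\le\|\bar\mu^\pi_h-\bar\mu^\upsilon_h\|_1+\sum_s\max_a\|\bar\mu^{\upsilon^{hsa}}_{h+1}-\bar\mu^\upsilon_{h+1}\|_1 .$$
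Some policy has a state marginal at distance at least $\Delta/2$ from that of $\upsilon$. Hence some $\pi'=\upsilon^{hsa}$ moves a state marginal by at least $\Delta/(2d)$. Apply strong monotonicity to (A2) for $\upsilon$ and $(1-t)\upsilon+t\pi'$, divide by $t^2$ and let $t\to0$. This gives
$$g(\pi',\upsilon,\pi')-g(\upsilon,\upsilon,\pi')\le-\lambda\Delta^2/(4d^2).$$
The triples of these two forms are the required list. ∎

### Proof of Theorem 1

We prove a concentration bound, construct a noisy measurement of the average of the agents' bits, and amplify it into a vote. Bisection then gives the estimate.

**Lemma 1.** *Consider $k$ blocks of episodes in which the agents draw their policies with fresh private coins, using probabilities fixed beforehand. In each block, agent $i$ computes either a record or a product $(Y^1-Y^2)(Y^3-Y^4)$ of records from four different episodes. Let $Z_i$ be its average over the blocks, and let $w=9L\sqrt{\ell/k}$. With probability at least $1-(2N+4)e^{-\ell}$,*
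$$\max_i|Z_i-\mathbb EZ_i|\le w\qquad\text{and}\qquad\Big|\frac1N\sum_i(Z_i-\mathbb EZ_i)\Big|\le\frac w{\sqrt N}.$$

*Proof.* The blocks are independent and the statistics lie in $[-1,1]$, so the first bound follows from Hoeffding's inequality.

For the second, condition on all coins and trajectories. The $kN$ statistics are then independent. Their average is within $\sqrt{2\ell/(kN)}$ of its conditional mean, except with probability $2e^{-\ell}$.

This conditional mean is a function of $kN$ independent inputs, one for each agent and block. Changing one input changes that agent's term by at most $2$. It changes each other agent's mean rewards by at most $2L/N$, and hence that agent's term by at most $8L/N$. The average therefore changes by at most $10L/(kN)$. McDiarmid's inequality bounds its deviation by $10L\sqrt{\ell/(2kN)}$, except with probability $2e^{-\ell}$. The two deviations sum to at most $w/\sqrt N$. ∎

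Fix $\alpha\in(0,1/2]$ and a triple $(\sigma,\pi,\pi')\in\mathcal T$. In a *signalling episode* each agent has a sign, and acts independently as follows.

- With probability $\alpha$ it *listens* by playing $\sigma$.
- With probability $\alpha$ it *speaks*, by playing $\pi'$ if its sign is positive and $\pi$ otherwise.
- With the remaining probability it plays $\pi$.

Its record is $H^{-1}\sum_hR_h$ if it listened, and $0$ otherwise.

Suppose agent $i$ holds a bit $b_i\in\{-1,1\}$. A *trial* consists of four signalling episodes, in which its signs are $+1,-1,b_i,-b_i$. It then computes $W_i=(Y^1-Y^2)(Y^3-Y^4)$. The first factor corrects for the unknown sign of the interaction. Put
$$u=\frac1N\sum_jb_j,\qquad u_i=\frac1{N-1}\sum_{j\ne i}b_j.$$

**Lemma 2.** *There are $\alpha$ and $N_0$, depending only on $X,H,\omega,|\mathcal T|,\kappa$, with the following property. For $N\ge N_0$, the average of $\mathbb EW_i$ over $\mathcal T$ equals $\gamma_iu_i$, where*
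$$\gamma:=\frac{\alpha^4\kappa^2}{8H^2|\mathcal T|}\le\gamma_i\le4L^2 .$$

*Proof.* Fix a triple. Let $\psi(p)$ be an agent's mean record when $p$ of the others have positive sign. Its own sign is irrelevant. Changing the sign of one other agent matters only if that agent speaks. Therefore
$$\psi(p+1)-\psi(p)=\frac{\alpha^2}{HN}\,g_p,\qquad g_p=\sum_h\mathbb E\int_0^1\big[\partial r_h(x,m_t,y')-\partial r_h(x,m_t,y)\big]dt.\tag{A3}$$
Here $x\sim\mu_h^\sigma$, $y\sim\mu_h^\pi$ and $y'\sim\mu_h^{\pi'}$ are independent. The measure $Nm_t$ is $\delta_x+(1-t)\delta_y+t\delta_{y'}$ plus the point masses of the other $N-2$ agents. Clearly $|g_p|\le2HL$.

Replacing $m_t$ by $\mu_h^\pi$ turns $g_p$ into $g=g(\sigma,\pi,\pi')$. Each of the other agents has a law within $4\alpha$ of $\mu^\pi_h$. By (A1), we can choose $\alpha$ and $N_0$ so that
$$|g_p-g|\le\epsilon:=\kappa/(4\sqrt{|\mathcal T|})$$
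for every $p$ and every triple.

If $p$ of the other agents hold a positive bit, independence of the four episodes gives
$$\mathbb EW_i=\big(\psi(N-1)-\psi(0)\big)\big(\psi(p)-\psi(N-1-p)\big)=\frac{\alpha^4(N-1)^2}{H^2N^2}\,g'g''u_i,$$
where $g'$ and $g''$ are averages of the numbers in (A3). Both lie within $\epsilon$ of $g$. Hence $g'g''\ge-\epsilon^2$ for every triple, and $g'g''\ge9\kappa^2/16$ for at least one. The sum of $g'g''$ over $\mathcal T$ is at least $\kappa^2/2$, which gives the lower bound. The upper bound follows from $|g_p|\le2HL$. ∎

Let $K=48/\gamma$, and let $k$ be the least multiple of $|\mathcal T|$ with $9LK\sqrt{\ell/k}\le1/4$. A *round* consists of $k$ trials, divided equally among the triples. Agent $i$ forms the average $Z_i$ of its statistics. It then draws a new bit with mean $\operatorname{clip}(KZ_i)$, where clip is projection onto $[-1,1]$. A *vote* consists of $100\ell^2$ rounds.

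**Lemma 3.** *Let $N\ge\max\{N_0,16,(16KL^2)^2\}$. From any initial bits, except with probability $(300N\ell^2+2)e^{-\ell}$, the vote ends unanimously, and its outcome is the sign of the initial $u$ if $|u|\ge\sqrt{\ell/N}$.*

*Proof.* Write $KZ_i=K\gamma_iu_i+\xi_i$. By Lemma 1, in each round,
$$\max_i|\xi_i|\le\tfrac14,\qquad\Big|\frac1N\sum_i\xi_i\Big|\le\frac1{4\sqrt N},$$
except with probability $3Ne^{-\ell}$. We analyse the process in which $\xi$ is replaced by $0$ whenever these bounds fail. It differs from the true process with probability at most $300N\ell^2e^{-\ell}$.

*Amplification.* Suppose $u\ge1/(2\sqrt N)$; the negative case is symmetric. Then $u_i\ge u/2$, so $KZ_i\ge24u+\xi_i$. If $u\ge1/16$, every new bit is $+1$. In particular, unanimity persists.

If $u<1/16$, then $12u+\xi_i\le1$, so the new bit has mean at least $12u+\xi_i$. Given the $Z_i$, the new bits are independent, and their average $u'$ has mean at least $11u$. Hoeffding's inequality gives $\mathbb P(u'<2u)\le e^{-40Nu^2}$. Summing over successive doublings, all bits become $+1$ within $\ell-1$ rounds, except with probability $2e^{-40Nu^2}$. This is at most $2e^{-10}$, and it is at most $e^{-\ell}$ if $u\ge\sqrt{\ell/N}$.

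*Ties.* Suppose $|u|<1/(2\sqrt N)$. Then $|u_i|\le N^{-1/2}$, so $|KZ_i|\le1/2$. Given the $Z_i$, the sum $B$ of the new bits has variance $v\ge3N/4$. Its fourth central moment is at most $3v^2+4v\le4v^2$, so $\mathbb EB^4\le32(\mathbb EB^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(B^2\ge\mathbb EB^2/3)\ge1/72$. On this event $|u'|\ge1/(2\sqrt N)$.

Thus, from any state, $\ell$ rounds produce unanimity with probability at least $1/100$. The probability that $100\ell$ successive attempts all fail is at most $e^{-\ell}$. ∎

We now prove the theorem. Let $\theta=\mathbb EY$, let $Z_i$ be agent $i$'s average record over the $n$ episodes, and put $w=9L\sqrt{\ell/n}$. Condition on records satisfying the conclusion of Lemma 1.

To compare $\theta$ with a common threshold $q$, each agent draws a bit with mean $\operatorname{clip}((Z_i-q)/(2w))$, and the agents vote. Suppose that
$$\theta-q\ge\delta/2=18w\sqrt{\ell/N}.$$
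If $\theta-q\ge3w$, all initial bits are $+1$, and they stay so as in the proof of Lemma 3. Otherwise, the mean of bit $i$ is at least
$$\frac{(\theta-q)/3+Z_i-\theta}{2w},$$
because this quantity is at most $1$. The average of these means is at least $\frac52\sqrt{\ell/N}$. By Hoeffding's inequality, $u\ge(\frac52-\sqrt2)\sqrt{\ell/N}\ge\sqrt{\ell/N}$, except with probability $e^{-\ell}$. The vote then returns $+1$. Symmetrically, it returns $-1$ if $\theta-q\le-\delta/2$. For intermediate thresholds it is still unanimous.

The agents bisect $[0,1]$ with $\ell$ such votes. At every stage they hold the same interval, and $\theta$ is within $\delta/2$ of it. The final interval has length $2^{-\ell}\le\delta/2$, and they output its midpoint.

This takes $400k\ell^3\le C_1\ell^4$ episodes. The failure probability is at most
$$\big(3N+\ell(300N\ell^2+3)\big)e^{-\ell}\le400N\ell^3e^{-\ell}.\qquad∎$$

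When $X$ is finite and $\partial r$ is Lipschitz, (A1) makes $1/\alpha$ and $N_0$ polynomial in the parameters. The same is then true of $C_1$, and of $C_0$ below.

### Proof of Theorem 3

(1) Take $F=r$. Let $m$ be the random measure in the definition of $r_h^N(x,\mu)$. Assumption 1 gives
$$\Big|r_h(x,m)-r_h(x,\mu)-\int\partial r_h(x,\mu,y)(m-\mu)(dy)\Big|\le\|m-\mu\|_1\,\omega(\operatorname{dist}(m,\mu)).$$
Since $\mathbb Em-\mu=(\delta_x-\mu)/N$,
$$|r^N_h(x,\mu)-r_h(x,\mu)|\le2L/N+\mathbb E\big[\|m-\mu\|_1\,\omega(\operatorname{dist}(m,\mu))\big].$$
By (A1) this tends to zero uniformly. For finite $X$, the Cauchy–Schwarz inequality gives $o(N^{-1/2})$, and Jensen's inequality gives the Hölder rate.

(2) Take $F=r^N$. It is $L$-Lipschitz, by a maximal coupling of each of the $N-1$ samples. It remains to check monotonicity.

In the affine case, $r^N_h(x,\mu)=r_h(x,\delta_x)/N+(1-1/N)r_h(x,\mu)$, which is monotone.

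In the congestion case, $\phi_{h,s}(p)$ is replaced by $\mathbb E\phi_{h,s}((1+\mathrm{Bin}(N-1,p))/N)$, which is again non-increasing in $p$.

In the third case, $r_h^N=c_h(s,a)+f_h^N(s,\bar\mu)$. As in (A3), its derivative in the direction $\delta_{y'}-\delta_y$ is
$$\frac{N-1}N\,\mathbb E\int_0^1\big[\partial r_h(x,m_t,y')-\partial r_h(x,m_t,y)\big]dt,$$
where the other $N-2$ points are drawn from $\mu$. By (A1), the Jacobian of $f_h^N$ converges uniformly to that of $f_h$. The latter is uniformly negative definite on vectors with zero sum. Hence $f_h^N$ is monotone for large $N$.

(3) A deviator cannot affect the trajectories of the others. Let $U$ be their count vector at step $h$, and let $U'$ be an independent copy. Then
$$\mathbb E\max_x\big|r_h(x,(\delta_x+U)/N)-r_h^N(x,\mu_h^\pi)\big|\le\frac LN\mathbb E\|U-U'\|_1\le L\sqrt{2|X|/N}.$$
The deviator's own state–action marginals satisfy the flow equations, so they form the flow of a local Markov policy $\sigma$. Its payoff is therefore at most $J^N(\sigma,\pi)+HL\sqrt{2|X|/N}$. ∎

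### Proof of Theorem 2

Rewards at rarely visited pairs are estimated poorly. We therefore need a solver that tolerates errors inversely proportional to the visiting probabilities. Products and quotients of vectors are taken coordinatewise, and $\|v\|_x=\|v/x\|_2$.

**Lemma 4.** *Let $\mathcal K\subset[0,1]^d$ be the intersection of the non-negative orthant with an affine space with direction space $V$, and suppose $\mathcal K$ contains a positive point. Let $G:\mathcal K\to[-1,1]^d$ satisfy*
$$\langle G(x)-G(y),x-y\rangle\ge0,\qquad\|G(x)-G(y)\|_\infty\le4L\|x-y\|_1.$$
*Let $0<\eta\le1/2$. Suppose that, at any positive $x\in\mathcal K$, an oracle returns $\hat G$ with*
$$|\langle\hat G-G(x),v\rangle|\le\eta\|v\|_x\qquad\text{for all }v\in V.\tag{A4}$$
*Put $M=\lceil\log_2(Ld^2/\eta)\rceil$. A deterministic algorithm making at most $cdM^2$ queries finds a positive $y\in\mathcal K$ with*
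$$\max_{u\in\mathcal K}\langle G(y),y-u\rangle\le41dM\eta.$$

*Proof.* For positive $x,y\in\mathcal K$, define
$$D(x,y)^2=\langle1/y-1/x,\,x-y\rangle=\sum_a\Big(\frac{x_a}{y_a}+\frac{y_a}{x_a}-2\Big).$$
The function $D^2$ is symmetric and convex in each argument. With $r=\|x-y\|_x$,
$$D^2\ge\frac{r^2}{1+r},\qquad D\ge\max_a|\log(x_a/y_a)|,\qquad D\ge\|x-y\|_2.\tag{A5}$$
These follow from $y_a\le(1+r)x_a$, from $2\cosh t-2\ge t^2$, and from $x_ay_a\le1$, respectively.

Set $\tau=20M\eta$, $\Lambda_j=2^j\tau$ and $\rho_j=2\eta/\Lambda_j=2^{-j}/(10M)$. At stage $j=0,\dots,M$, given positive points $y_0,\dots,y_{j-1}$, define
$$G_j(x)=G(x)-\frac\tau x+\sum_{i<j}\Lambda_i\Big(\frac1{y_i}-\frac1x\Big)=G(x)+c_j-\frac{\Lambda_j}x,$$
where $c_j=\sum_{i<j}\Lambda_i/y_i$. Then
$$\langle G_j(x)-G_j(y),x-y\rangle\ge\Lambda_jD(x,y)^2.\tag{A6}$$
There is a positive $z_j\in\mathcal K$ with $G_j(z_j)\perp V$. To see this, apply Brouwer's theorem to the continuous map
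$$x\mapsto\arg\min_{u\in\mathcal K}\Big\{\langle G(x)+c_j,u\rangle-\Lambda_j\sum_a\log u_a\Big\}.$$
Stage $j$ will produce $y_j$ with
$$D(y_j,z_j)\le\rho_j.\tag{A7}$$

*Step 1: (A7) implies $D(z_{j+1},z_j)\le\rho_j$.* Put $s=\|y_j-z_j\|_{y_j}$ and $r=\|z_{j+1}-z_j\|_{z_j}$. By (A5), $s\le1$ and $s^2\le2\rho_j^2$. Applying (A6) to $G_{j+1}$ and using both orthogonality relations gives
$$2D(z_{j+1},z_j)^2\le\langle1/z_j-1/y_j,\,z_{j+1}-z_j\rangle\le sr.$$
By (A5), $2r\le s(1+r)$, so $r\le s$. Hence $D(z_{j+1},z_j)^2\le s^2/2\le\rho_j^2$.

*Step 2: a one-sided bound.* Assume (A7) for all earlier stages. For $i<j$, Step 1 and (A5) give $|\log(y_i/z_0)|\le2\rho_0$ in every coordinate, so $y_i\ge z_0/2$. For $u\in\mathcal K$, the identity $\langle G_0(z_0),u-z_0\rangle=0$ gives $\sum_au_a/z_{0,a}\le d(1+1/\tau)$. Thus $\langle c_j,u\rangle\le2d(\Lambda_j+2^j)$.

At a query point $x$, put $\tilde G=\hat G+c_j-\Lambda_j/x$ and $\Sigma=\sum_au_a/x_a$. Since $\|u-x\|_x\le\Sigma+d$ and $\eta\le\Lambda_j$,
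$$\langle\tilde G,u-x\rangle\le d+\eta(\Sigma+d)+2d(\Lambda_j+2^j)+\Lambda_j(d-\Sigma)\le U:=43dM2^M.\tag{A8}$$

*Step 3: cutting planes.* Start with the region $\mathcal K$. At each step query the centroid $x_k$ of the current region, which is positive, and retain the part where $\langle\tilde G_k,u-x_k\rangle\le0$. If $\tilde G_k\perp V$, stop; (A9) below then holds with this point alone.

Grünbaum's (1960) theorem says that each side of a hyperplane through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Put $t=\eta^2/(2\Lambda_jU)\le1/2$, and note that $\log(1/t)\le cM$. After $cdM$ cuts, the remaining fraction of the volume is less than $t^{\dim\mathcal K}$.

For any $z\in\mathcal K$, some point $(1-t)z+tu$ with $u\in\mathcal K$ has therefore been removed, say by cut $k$. By (A8), $(1-t)\langle\tilde G_k,x_k-z\rangle<tU$. Hence $\min_k\langle\tilde G_k,x_k-z\rangle\le\eta^2/\Lambda_j$ for every $z\in\mathcal K$. By linear programming duality, we can compute probability weights $p_k$ with
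$$\sum_kp_k\langle\tilde G_k,x_k-z\rangle\le\eta^2/\Lambda_j\qquad\text{for all }z\in\mathcal K.\tag{A9}$$
Set $y_j=\sum_kp_kx_k$.

Since $\Lambda_j\ge4\eta$, treating $r\le1$ and $r\ge1$ separately shows that
$$\eta r\le\frac{\Lambda_j}2\,\frac{r^2}{1+r}+\frac{\eta^2}{\Lambda_j}\qquad(r\ge0).$$
Together with (A4)–(A6), this gives
$$\langle\tilde G_k,x_k-z_j\rangle\ge\Lambda_jD(x_k,z_j)^2-\eta\|x_k-z_j\|_{x_k}\ge\frac{\Lambda_j}2D(x_k,z_j)^2-\frac{\eta^2}{\Lambda_j}.$$
Averaging, and using (A9) and the convexity of $D^2$, proves (A7).

*Step 4: the gap.* Write $z=z_M$. By Step 1 and (A5), $|\log(z/y_i)|\le3\rho_i$ in every coordinate, so $|1-z/y_i|\le4\rho_i$. The vector $w=\sum_{i<M}\Lambda_i(1-z/y_i)$ thus satisfies $\|w\|_\infty\le8M\eta\le\tau$. Since $G_M(z)\perp V$,
$$\langle G(z),z-u\rangle=\sum_a(\tau+w_a)\Big(1-\frac{u_a}{z_a}\Big)\le2\tau d=40dM\eta.$$
Replacing $z$ by $y_M$ changes the left side by at most $5Ld\|y_M-z\|_1\le5Ld^2\rho_M\le\eta$. The algorithm outputs $y_M$. ∎

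We now describe the protocol. To *query* a policy, all agents play it for $n$ episodes. They then apply Theorem 1 to at most $2d$ records from those episodes. Every other computation is deterministic, with a fixed rule for ties. For the moment, suppose that all estimates are unanimous and have error at most $\delta$. Let $F$ be as in Definition 3; it is used only in the analysis.

**Case (D).** Let $\mathcal K$ be the simplex over the base policies $\pi_1,\dots,\pi_d$, and let $\pi_x$ be the mixture with weights $x$. Put
$$G_p(x)=-\frac1H\sum_h\int F_h(\cdot,\mu_h^{\pi_x})\,d\mu_h^{\pi_p}.$$
Flows are affine in $x$, so $G$ satisfies the hypotheses of Lemma 4.

When $\pi_x$ is queried, the record $\mathbf 1\{\pi_p\text{ drawn}\}H^{-1}\sum_hR_h$ has mean $x_pJ^N(\pi_p,\pi_x)/H$. Dividing its estimate by $-x_p$ gives $G_p(x)$ with error at most $\delta/x_p+\zeta_N$. If $\|v\|_x\le1$, then $|v_p|\le x_p$. So (A4) holds with $\eta=d\delta+\zeta_N$, and the output of Lemma 4 has Nash gap at most $H(41dM\eta+2\zeta_N)$.

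**Case (F): the dynamics.** Write $S=|\mathcal S|$. The agents first build a model $(\hat\nu,\hat P)$ that underestimates every probability. One query estimates each $\nu(s)$. Subtracting $\delta$ and taking positive parts gives $\hat\nu\le\nu$, with missing mass at most $2S\delta$.

Suppose the kernels before step $h$ have been built. Let $p(s)$ be the largest mass that a Markov policy can place at $(h,s)$ in this model. For each $(s,a)$, query a maximising policy that plays $a$ at $(h,s)$. Its true probability $q$ of visiting $(s,a)$ at step $h$ is at least $p(s)$. Indicator records give estimates $\hat q$ of $q$ and $\hat q_{s'}$ of $qP_h(s'\mid s,a)$. Set
$$\hat P_h(s'\mid s,a)=\frac{(\hat q_{s'}-\delta)_+}{\hat q+\delta}.$$
Then $\hat P_h\le P_h$, and $\sum_{s'}\hat P_h(s'\mid s,a)\ge(q-2S\delta)/(q+2\delta)$. It follows that
$$p(s)\Big(1-\sum_{s'}\hat P_h(s'\mid s,a)\Big)\le4S\delta.$$
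Every policy therefore loses mass at most $4S^2\delta$ per step. After at most $d+1$ queries, the model flow $x^\pi$ of every Markov policy satisfies
$$x^\pi\le\mu^\pi,\qquad1-\|x_h^\pi\|_1\le\chi:=4HS^2\delta.\tag{A10}$$

**Case (F): the equilibrium.** Let $\mathcal K$ be the set of model flows. It is defined by $x\ge0$ and the linear flow equations of $(\hat\nu,\hat P)$. Delete the coordinates that vanish throughout $\mathcal K$, so that it has a positive point. Each $x\in\mathcal K$ is the model flow of the policy $\pi_x$ with $\pi_{x,h}(a\mid s)\propto x_h(s,a)$, taken uniform at deleted states.

Fix $o\in X$, and complete $x_h$ to the probability vector $\tilde x_h=x_h+(1-\|x_h\|_1)\delta_o$. By (A10), $\|\tilde x^\pi_h-\mu_h^\pi\|_1\le2\chi$. For $j\in X$, define
$$G_{h,j}(x)=F_h(o,\tilde x_h)-F_h(j,\tilde x_h).$$
For $u,u'\in\mathcal K$ we have
$$\langle G(x),u-u'\rangle=-\sum_h\langle F_h(\cdot,\tilde x_h),\tilde u_h-\tilde u'_h\rangle.\tag{A11}$$
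So $G$ is monotone in the sense of Lemma 4. It is also bounded by $1$ and $4L$-Lipschitz.

To answer an oracle call at $x$, query $\pi_x$ and write $\mu=\mu^{\pi_x}$. For each $(h,j)$, use the indicator of visiting $j$ at step $h$, and that indicator times $R_h$. These records have means $\mu_h(j)$ and $\mu_h(j)r^N_h(j,\mu_h)$. If their estimates are $\hat q$ and $\hat r$, put $\hat G_{h,j}=-\hat r/(\hat q+\delta)$. Since $x_h(j)\le\mu_h(j)\le\hat q+\delta\le\mu_h(j)+2\delta$,
$$|\hat G_{h,j}+r_h^N(j,\mu_h)|\le3\delta/x_h(j).$$
We also have
$$|r_h^N(j,\mu_h)-F_h(j,\tilde x_h)|\le2L\chi+\zeta_N.\tag{A12}$$

Let $v\in V$ with $\|v\|_x\le1$. Then $|v|\le x$ and $x+v\in\mathcal K$. By (A10), $|\sum_jv_{h,j}|\le\chi$, so the terms $F_h(o,\tilde x_h)$ contribute at most $H\chi$ to $|\langle\hat G-G(x),v\rangle|$. Therefore (A4) holds with
$$\eta=3d\delta+H(3L\chi+\zeta_N).$$

Let $y$ be the output of Lemma 4 and let $\hat\pi=\pi_y$. For every Markov policy $\sigma$, (A10)–(A12) give
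$$J^N(\sigma,\hat\pi)-J^N(\hat\pi,\hat\pi)\le\langle G(y),y-x^\sigma\rangle+4H\chi+2H(2L\chi+\zeta_N)\le41dM\eta+3\eta.$$

**Episodes and error.** In both cases, if $\eta>1/2$ the agents output a fixed policy, whose gap is at most $H\le2H\eta$. Otherwise $\operatorname{Gap}(\hat\pi)\le44HdM\eta$.

Take $C_0\ge d$. For any $n\le T$ we have $\eta\ge d\delta\ge dL/\sqrt{NT}$, so $M\le\ell$. There are thus at most $c_1d\ell^2$ queries, for an absolute constant $c_1$. Choose $n=\lfloor T/(2c_1d\ell^2)\rfloor$. Playing the queried policies takes at most $T/2$ episodes. Voting takes at most $2c_1C_1d^2\ell^6$ episodes, which is at most $T/2$ for a suitable $C_0$.

With this choice,
$$\delta\le cL\sqrt d\,\frac{\ell^2}{\sqrt{NT}},\qquad\eta\le C(\delta+\zeta_N).$$
For the term in $\delta$ we use $M\le\ell$. For the term in $\zeta_N$ we use $M\le\log_2(2Ld^2/\zeta_N)$, which holds because $\eta\ge\zeta_N$. This gives the stated bound.

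Until the first failed estimate, all agents make identical queries, so Theorem 1 applies. Each estimate uses at least $400\ell^3$ episodes, so there are at most $T/(400\ell^3)$ estimates. The probability of any failure is therefore at most $NTe^{-\ell}\le\beta$. To define the protocol on the failure event, let an agent whose computation becomes undefined or exceeds its budget switch to a fixed policy. ∎

### Proof of Corollary 1

For (1), take the least $T$ with $T\ge C_0\ell^6$. Then $T=O(\log^6(N/\beta))$ and $\ell^3/\sqrt T\le1$. Each learning episode has gap at most $H$.

For (2), the failure probabilities are summable, so almost surely only finitely many runs fail. The last run completed by episode $t$ has length at least $t/4$, which gives the bound. Finally, the gap is continuous in the action probabilities in case (F) and in the mixture weights in case (D). ∎

### Proof of Theorem 4

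In game (2), an agent's second action affects no state. Its gain from deviating is therefore at least $2|\theta|$ times the probability that this action differs from the sign of $\theta$.

Compare $\theta=\epsilon$ with $\theta=-\epsilon$. Let $t_i\in[0,1]$ be the total variation distance between the two laws of agent $i$'s output. Its expected gains in the two games sum to at least $2\epsilon(1-t_i)$. Hence
$$\frac1N\sum_it_i\le\frac12\quad\Longrightarrow\quad\mathcal E\ge\frac\epsilon2.$$

(1) All Bernoulli means lie in $[1/4,3/4]$. Given the joint history, each second-step reward contributes at most $(2\epsilon)^2/(3/16)$ to the relative entropy between the two experiments. With $\epsilon=1/(8\sqrt{NT})$, the total is at most $1/3$. Pinsker's inequality gives $t_i\le1/2$.

(2) Couple the two experiments using the same private coins and initial states, and the same uniform variables to generate the rewards. Let $D_t$ be the expected fraction of agents whose histories differ after $t$ episodes. Agents with equal histories take equal actions in the next episode. Their mean rewards differ by at most $2\epsilon$ plus a quarter of the fraction of agents whose histories differ. Thus
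$$D_0=0,\qquad D_{t+1}\le\tfrac54D_t+2\epsilon,$$
and so $D_T\le8\epsilon(5/4)^T$. Since $\frac1N\sum_it_i\le D_T$, the choice $\epsilon=(4/5)^T/16$ proves the claim.

(3) When $\lambda=0$, an agent's observations do not depend on the other agents. The argument of (1) applies to its own $T$ rewards, with $\epsilon=1/(8\sqrt T)$. ∎
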